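# Generic Analytic Optimal Control Problems with State Constraints: Regularity of Normal Multipliers and Countability of Junctions with a Smooth Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bolza problems with real analytic data, a compact subanalytic control set, and finitely many pure state constraints and final-point inequalities. No convexity, Legendre, order or structural assumption is made. The data are perturbed by time-dependent polynomials of a fixed large degree, and the results hold for almost every perturbation. The measure multiplier of every normal extremal has a locally bounded density outside a countable closed set, and hence no singular continuous part. The extremal is analytic on an open dense set of times, which has full measure if the control is not relaxed. For almost all levels of the final-point constraints, every ordinary or relaxed strong local minimizer is normal. Its junctions and times of non-analyticity are countable, except possibly those at which at least two constraints are active and the Hamiltonian has at least three minimizers. With one state constraint there is no exception.

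**Key words.** Optimal control, state constraints, strong local minimum, generic regularity, junction times, second-order necessary conditions, subanalytic sets.

**AMS subject classifications.** Primary 49N60; Secondary 49K15, 32B20.

## 1. Introduction

We are concerned with the Bolza problem

$$\text{Minimize}\quad J:=g_0(x(1))+\int_0^1L(t,x(t),u(t))\,dt, \tag{1.1}$$

$$g_i(x(1))\le0,\quad i=1,\dots,\kappa, \tag{1.2}$$

$$\dot x(t)=f(t,x(t),u(t)),\quad x(0)=x_0\in\mathbb R^n,\quad u(t)\in U\ \text{ a.e.}, \tag{1.3}$$

$$\Phi_j(t,x(t))\le0\quad\text{for all }t\in[0,1],\quad j=1,\dots,q, \tag{1.4}$$

and with its relaxation. The set $U\subset\mathbb R^m$ is nonempty, compact and subanalytic. It may be, for instance, a finite set, a finite union of polytopes, or a compact set given by polynomial inequalities. The *data* $(L,f,\Phi)$ are real analytic on the whole space, and the $g_i$ are $C^1$.

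The maximum principle attaches measures to the constraints (1.4), see [9]. Its applications, and much of the second-order theory, ask for more: a piecewise smooth control, finitely many junctions with the boundary, and measures without singular continuous part [4, 15]. Existence theorems supply none of this, and examples of Robbins [18] and Milyutin [17] have infinitely many junctions. Frankowska and Osmolovskii [10] therefore derived second-order necessary conditions for measurable controls, general control sets and arbitrary measures. Their work leaves open how irregular these objects are in a typical problem.

We address this question by adding to $(L,f,\Phi)$ a polynomial in all variables, time included, of a degree depending only on $n,m,q$. For almost every such polynomial we prove the following.

- For any $q$, the measures of every normal extremal have locally bounded densities outside a countable closed set. The extremal is analytic on an open dense set, which has full measure if the control is ordinary.
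- For $q=1$ and almost all levels in (1.2), every strong local minimizer is analytic outside a countable closed set containing all its junctions.
- For any $q$, the same countability holds outside the set of times where at least two constraints are active and the Hamiltonian has at least three minimizers. On that set we do not prove countability.

The regularity theorems for state-constrained problems known to us assume convexity or a Legendre condition, together with rank or inward pointing conditions; see Hager [14], Galbraith and Vinter [11], and Bonnans [3]. Generic local syntheses with a state constraint were studied for one input in low dimensions in [5].

More is known without state constraints. Sussmann [19] showed that any measurable control is time-optimal for some smooth system. He also obtained, for analytic systems, optimal controls that are analytic on an open dense set. Kupka [16] showed that chattering of extremals can survive perturbations. The closest results are those of Boarotto and Sigalotti [2] and of Boarotto, Chitour and Sigalotti [1]. They prove that time-optimal controls of generic control-affine systems are smooth outside a countable set, for one input and for an even number of inputs in a ball, respectively. They treat open dense sets of autonomous $C^\infty$ systems and bound the order of accumulation, so our theorems do not contain theirs. Here the dynamics are nonlinear in the control, the dimensions and the subanalytic set $U$ are arbitrary, and the costate is driven by measures.

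The proof has three parts. First, counting dimensions in spaces of Taylor coefficients shows that *analytic* extremal arcs of a generic problem cannot remain degenerate. This follows the spirit of the genericity theorems for singular curves [6, 7].

Second, we pass to measurable extremals. If an extremal visits a subanalytic manifold uncountably often, its secants produce extremal velocities tangent to that manifold. Where such velocities exist on an open piece, they can be integrated to an analytic arc. Related passages from measurable to analytic inputs appear in [12, 19]. With state constraints the secants may be vertical, and we recover finite velocities by projecting out the normals to the constraints.

Third, we study an extremal near a nondegenerate point. The maximum principle suffices when the Hamiltonian has at most two minimizers. Otherwise we use a one-sided version of Goh's condition [13], valid at condensation points of a set that may have measure zero. We derive it by the method of [10], combining a second-order variation with the convex cone of relaxed variations and separating.

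Section 2 collects the geometric tools. The results are stated in Section 3 and proved in Section 4. Section 5 treats special cases, and the Appendix contains two auxiliary proofs.

## 2. Preliminaries

### 2.1. Some facts from subanalytic geometry

We call a set or map *definable* if it is globally subanalytic. Any first-order formula built from polynomials, compact subanalytic sets, and restrictions of analytic functions to compact boxes describes a definable set. *Cells* are definable, connected, locally closed analytic submanifolds. We use the following facts, for which see [8].

**(D1)** A definable set has a finite partition into cells compatible with finitely many given definable subsets, such that finitely many given definable maps are analytic on each cell.

**(D2)** A definable set-valued map with nonempty values has a definable selection.

**(D3)** If $A\ne\emptyset$ is definable, then $\dim(\bar A\setminus A)<\dim A$. A definable subset with empty interior in a definable manifold has smaller dimension than the manifold.

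**(D4)** The domain of a definable map has a finite partition into cells, each mapped analytically and submersively into a cell.

**Lemma 2.1.** *Let $\Omega\subset\mathbb R^a$, $\mathcal B\subset\Omega\times\mathbb R^b$ and $V:\mathcal B\to\mathbb R^a$ be definable, the first component of $V$ being $1$. Suppose that no analytic curve $(z(t),\omega(t))$ in $\mathcal B$ satisfies $\dot z=V(z,\omega)$. Then $\Omega$ has a finite partition into cells $M$ such that*

$$V(z,\omega)\notin T_zM\quad\text{whenever }z\in M,\ (z,\omega)\in\mathcal B.$$

*Every refinement into cells has the same property.*

*Proof.* The last assertion holds because refining shrinks tangent spaces. For the first, use induction on $\dim\Omega$. By (D1) we may assume that $\Omega$ is a cell. Let $A$ be the definable set of points $z$ at which some $V(z,\omega)$ is tangent to $\Omega$.

If $A$ had interior in $\Omega$, then (D1) and (D2) would give an open subset of $\Omega$ with an analytic selection $\omega(z)$ and an analytic tangent field $V(z,\omega(z))$. An integral curve would contradict the hypothesis. Hence $\dim A<\dim\Omega$. Partition $\Omega\setminus A$ into cells and apply the induction hypothesis to $A$. $\square$

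### 2.2. A transversality lemma

Let $\mathcal P_D$ be the space of polynomial data of degree at most $D$, with Lebesgue measure. For data $\mathbf d=(L,f,\Phi)$ and distinct $u_1,\dots,u_k$, let $\jmath\mathbf d(t,x,u_1,\dots,u_k)$ be the list of

- the derivatives of order at most two of $(L,f)$ with respect to $(x,u)$ at the points $(t,x,u_i)$;
- the derivatives of order at most two of $\Phi$ with respect to $x$ at $(t,x)$.

The list contains no derivative in $t$. Denote its length by $N_k$. The next lemma says that a control system with fewer than $N_k$ inputs cannot track this list for generic data. It is proved in the Appendix.

**Lemma 2.2.** *Let $\mathsf R,\mathsf x,\mathsf u_1,\dots,\mathsf u_k,\mathsf j$ be smooth maps of $(y,w)$ in an open subset of $\mathbb R^a\times\mathbb R^e$, the $\mathsf u_i$ being pairwise distinct. Let $e<N_k$, $D\ge k(a+4)$, and fix data $\mathbf d^0$. For almost every $P\in\mathcal P_D$, no smooth curve $(y(t),w(t))$ satisfies on an interval*

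$$\dot y=\mathsf R(y,w),\qquad \jmath(\mathbf d^0+P)(t,\mathsf x,\mathsf u_1,\dots,\mathsf u_k)=\mathsf j. \tag{2.1}$$

## 3. Main results

### 3.1. Normal extremals

A *relaxed control* is a measurable family $\sigma_t$ of probability measures on $U$. It is *ordinary* if almost all $\sigma_t$ are Dirac measures. We write $f(t,x,\sigma)=\int f(t,x,u)\,d\sigma(u)$, and similarly for other functions. For $z=(t,x,p)$, with $p$ a row vector, put

$$\mathcal H(z,u)=L(t,x,u)+pf(t,x,u),\qquad \mathcal U(z)=\operatorname*{argmin}_{u\in U}\mathcal H(z,u),\qquad I(z)=\{j:\Phi_j(t,x)=0\}.$$

A *normal extremal* $(x,\sigma,p,\mu)$ consists of a solution of $\dot x=f(t,x,\sigma_t)$ satisfying (1.4), finite nonnegative measures $\mu_j$ carried by $\{t:\Phi_j(t,x(t))=0\}$, and a right-continuous function $p$ of bounded variation. With $z(t)=(t,x(t),p(t))$, we require on $(0,1)$

$$-dp=\mathcal H_x(z(t),\sigma_t)\,dt+\sum_j\partial_x\Phi_j(t,x(t))\,d\mu_j,\qquad \operatorname{supp}\sigma_t\subset\mathcal U(z(t))\ \text{ a.e.} \tag{3.1}$$

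No boundary condition is imposed. Let $k(t)=\#\mathcal U(z(t))$ and $r(t)=\#I(z(t))$.

A time in $(0,1)$ is *regular* if on some neighborhood of it

- the active set $I(z(t))$ is constant;
- $x$ and $p$ are analytic, and the $\mu_j$ have analytic densities;
- $\sigma_t=\sum_i\theta_i(t)\delta_{u_i(t)}$ a.e., with finitely many analytic functions $\theta_i,u_i$.

The remaining times of $[0,1]$ form the closed *singular set* $\Sigma$. It contains all entry, exit and touch times.

**Theorem 3.1.** *There is $D_0=D_0(n,m,q)$ with the following property. Let $U$ be compact and subanalytic, $\mathbf d^0$ be analytic data, and $D\ge D_0$. For almost every $P\in\mathcal P_D$, every normal extremal of $\mathbf d^0+P$ satisfies:*

*(a) The $\mu_j$ have locally bounded densities outside a countable closed set. In particular, they have no singular continuous part. The density of $\mu_j$ is positive a.e. on the $j$th contact set.*

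*(b) $\Sigma$ is nowhere dense.*

*(c) $\{t\in\Sigma:k(t)\le2\}$ is countable.*

*(d) If the control is ordinary, then $\Sigma$ has measure zero.*

### 3.2. Strong local minimizers

An admissible process $(\bar x,\bar\sigma)$ is a *strong local minimizer* if it minimizes $J$ among admissible processes with $\|x-\bar x\|_\infty$ small. The competitors are ordinary or relaxed according to the problem considered. Put

$$\operatorname{viol}(x)=\max\Big\{0,\ \max_{i\ge1}g_i(x(1)),\ \max_{j,t}\Phi_j(t,x(t))\Big\}.$$

The minimizer is *calm* if there is $K$ such that

$$J(x,\sigma)+K\operatorname{viol}(x)\ge J(\bar x,\bar\sigma) \tag{3.2}$$

for all relaxed processes starting at $x_0$ with $\|x-\bar x\|_\infty$ small. By the maximum principle, a calm minimizer is part of a normal extremal.

**Theorem 3.2.** *In Theorem 3.1 the exceptional null set can be chosen so that the following also holds, for all $x_0$ and all $C^1$ functions $g_i$. If a normal extremal has a calm strong local minimizer as its process, then*

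$$\{t\in\Sigma:\ r(t)\le1\ \text{ or }\ k(t)\le2\}\quad\text{is countable.}$$

*In particular, $\Sigma$ is countable if $q\le1$, or if no two constraints are ever active together.*

Calmness is itself typical, as the Appendix shows. This gives a statement without a constraint qualification.

**Corollary 3.3.** *Fix $U,\mathbf d^0,D$ as in Theorem 3.1, and fix $x_0,g_0,\dots,g_\kappa$. For almost every $(P,c)\in\mathcal P_D\times\mathbb R^\kappa$, every strong local minimizer of the ordinary or relaxed problem with data $\mathbf d^0+P$ and constraints $g_i(x(1))+c_i\le0$ is calm. It therefore has a normal multiplier, and the conclusions of Theorems 3.1 and 3.2 hold.*

**Remark 3.1.** Some genericity is necessary. If $L=f=0$ and $\Phi=x\in\mathbb R$, then any control and any finite nonnegative measure give an extremal with $x=0$. Our perturbations do not preserve special structure, such as autonomy or a prescribed higher order of a constraint. We make no claim about genericity within such classes.

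## 4. Proofs of Theorems 3.1 and 3.2

### 4.1. Analytic arcs of a generic problem

A *regime* at $z$ is a pair $(\sigma,\nu)$ with

$$\sigma=\sum_{i=1}^k\theta_i\delta_{u_i},\qquad k\le3n+1,\qquad \nu\in\mathbb R^{I(z)}.$$

Here the $u_i\in\mathcal U(z)$ are distinct and $\theta$ is a positive probability vector. No sign is imposed on $\nu$. The *velocity* of the regime is

$$V=\Big(1,\ f(t,x,\sigma),\ -\mathcal H_x(z,\sigma)-\sum_j\nu_j\partial_x\Phi_j\Big).$$

A *joint regime* at $(t,x,p,p')$ consists of regimes at $(t,x,p)$ and $(t,x,p')$ with the same $\sigma$. Its velocity has both costate components. An *arc* is an analytic curve of points and regimes, or joint regimes, along which the point moves with the stated velocity.

Fix a partition of $U$ into cells $W$. Each conormal bundle

$$N^*W=\{(u,\zeta):u\in W,\ \zeta|_{T_uW}=0\}$$

has dimension $m$. If $u\in\mathcal U(z)\cap W$, then $(u,\mathcal H_u(z,u))\in N^*W$. Call this minimizer *nondegenerate* if the Hessian of $\mathcal H(z,\cdot)|_W$ at $u$ is nonsingular and $(u,\mathcal H_u)\notin\overline{N^*W'}$ for every other cell $W'$.

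Suppose that $\mathcal U(z_0)$ consists of $k$ nondegenerate minimizers $u_i\in W_i$, and let $I=I(z_0)$, $r=\#I$. For $z$ near $z_0$, each minimizer is near some $u_i$ and lies in $W_i$. It therefore equals the analytic critical point $u_i(z)$ given by the implicit function theorem. Thus $\min_U\mathcal H=\min_ih_i$, where $h_i(z)=\mathcal H(z,u_i(z))$. Near $z_0$ define

$$F_i=\partial_ph_i=f(t,x,u_i(z)),\qquad \xi_i=\partial_xh_i=\mathcal H_x(z,u_i(z)),\qquad \varphi=(\Phi_j)_{j\in I},\qquad \Gamma=\partial_x\varphi,$$

$$\psi_i=\partial_t\varphi+\Gamma F_i,\qquad S_{il}=\partial_th_i-\partial_th_l+\xi_iF_l-\xi_lF_i,\qquad G_i=-\Gamma\,\partial_p^2h_i\,\Gamma^T.$$

Let $\psi$ be the $r\times k$ matrix with columns $\psi_i$, and write $Fv=\sum v_iF_i$, $\xi v=\sum v_i\xi_i$. The matrix $S$ is skew-symmetric, and

$$v^TSv'=(\xi v)(Fv')-(\xi v')(Fv)\qquad\text{if }\textstyle\sum v_i=\sum v_i'=0. \tag{4.1}$$

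Also $G_i=A_iQ_i^{-1}A_i^T\ge0$, where $A_i=\Gamma f_u|_{TW_i}$ and $Q_i>0$ is the Hessian on $W_i$.

Introduce the vector fields $X_i=(1,F_i,-\xi_i)$ and $Z_\beta=(0,0,-\beta^T\Gamma)$. For a probability vector $\theta$ and $V=\sum\theta_iX_i+Z_\nu$, differentiation gives

$$V\varphi=\psi\theta,\qquad V(h_i-h_l)=(S\theta-\psi^T\nu)_i-(S\theta-\psi^T\nu)_l,\qquad Z_\beta\psi_i=G_i\beta. \tag{4.2}$$

Two cases need further notation.

- If $(k,r)=(2,0)$, put $w^+=e_1$, $w^-=e_2$, $X^+=X_1$, $X^-=X_2$.
- If $(k,r)=(3,1)$ and the $\psi_i$ are nonzero and not all of one sign, label them so that $\psi_1\psi_2<0$ and $\psi_1\psi_3<0$. Let $w^+(z),w^-(z)$ be the probability vectors in $\ker\psi(z)$ carried by $\{1,2\}$ and $\{1,3\}$. Put $X^\pm=\sum w_i^\pm X_i+Z_{\nu^\pm}$, where $\nu^\pm=(Sw^\pm)_1/\psi_1$.

In both cases put $\chi=(w^+)^TSw^-$.

A regime is *nondegenerate* if the following conditions hold at its base point.

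**(G1)** Its atoms are all the points of $\mathcal U(z)$, and they are nondegenerate. Moreover $\psi\theta=0$ and $S\theta=\psi^T\nu$.

**(G2)** $\Gamma$ has rank $r$, all $\nu_j$ are nonzero, and the following form is positive definite on $\mathbb R^I$:

$$\beta\mapsto\sum_{i,l}|\beta\cdot(\psi_i-\psi_l)|^2+\sum_i\beta^TG_i\beta.$$

**(G3)** Every square submatrix of $\psi$ of size less than $k$ is invertible. If $r\ge1$, then $S_{il}\ne0$ for $i\ne l$.

**(G4)** If $k\ge r+3$, the bilinear form $S$ is not identically zero on $\ker\psi$.

**(G5)** If $(k,r)=(2,0)$ or $(3,1)$, then $X^+\chi\ne X^-\chi$.

These conditions are definable when $(t,x)$ ranges over a bounded box.

**Proposition 4.1.** *For $D\ge D_0(n,m,q)$ and almost every $P\in\mathcal P_D$:*

*(i) For each $R$, only finitely many $t\in[0,1]$ admit a point $|x|\le R$ at which the active gradients $\partial_x\Phi_j$ are dependent.*

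*(ii) No arc over an interval of $(0,1)$ consists of degenerate regimes.*

*(iii) No such arc of joint regimes has, throughout, $p'\ne p$ and at least $\#I+2$ atoms.*

*Proof.* (i) Apply Sard's theorem to $(\Phi_j(t,\cdot))_{j\in I}$ for each $t$ and $I$, and then Fubini's theorem to the constant terms of $P$. For almost every $P$, the set of times in question is null. It is definable, hence finite.

(ii) An arc restricted to a compact interval is definable. After shortening it, we may assume that $k$, $I$ and the cells $W_i\ni u_i$ are constant, and that $\operatorname{rank}\Gamma=r$. We may also assume that each definable condition considered below holds everywhere or nowhere on the arc. Put $d_i=\dim W_i$.

*Step 1: the dimension count.* In the list $\jmath\mathbf d$, replace the derivatives of $L$ by those of $\mathcal H$. For fixed $p$ this is an invertible linear change. The *symbol* of the arc consists of this list and of $(u_i),\theta,\nu$. It takes values in the definable manifold $Y$ given by

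$$(u_i,\mathcal H_u(u_i))\in N^*W_i,\qquad \mathcal H(u_1)=\dots=\mathcal H(u_k),\qquad \varphi=0,$$

with distinct $u_i$ and $\theta$ in the open simplex. The variables $(u_i),\theta,\nu$ contribute $\sum d_i+(k-1)+r$ dimensions, and the equations remove the same number. Hence $\dim Y=N_k$.

The symbol determines $\dot x$ and $\dot p$. Given a nowhere dense definable subset of $Y$, cover its cells by countably many charts. Apply Lemma 2.2 with $y=(x,p)$ and with $w$ the chart coordinates. We obtain:

$(\ast)$ *For almost every $P$, no arc has its symbol in a given nowhere dense definable subset of $Y$.*

*Step 2: condition (G1).* Suppose that there is a further minimizer $u_{k+1}(t)$. By (D1) and (D2), it can be taken analytic and in one cell on a subinterval. Adjoining it adds an equality between values of $\mathcal H$, but no weight. The enlarged symbol lies in a manifold of dimension $N_{k+1}-1$, so Lemma 2.2 excludes the arc.

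Degeneracy of some $u_i$ is excluded by $(\ast)$, since the entries $\mathcal H_{uu}$ are free on $Y$ and $\dim(\overline{N^*W'}\setminus N^*W')<m$.

Along the arc $\varphi=0$ and $h_i=h_l$. By (4.2), $\psi\theta=0$ and all entries of $S\theta-\psi^T\nu$ are equal. Multiplication by $\theta^T$ shows that they vanish. This proves (G1). Together with (4.1), it expresses $\psi$ and $S$ through the symbol:

$$\psi_i=\Gamma(F_i-F\theta),$$

$$S_{il}=(\xi_i-\xi\theta)(F_l-F\theta)-(\xi_l-\xi\theta)(F_i-F\theta)+\nu\cdot(\psi_i-\psi_l). \tag{4.3}$$

*Step 3: two types of arc do not occur.* If $k-1+\sum d_i<r$, discard the costate. Use the state $x$, and take as inputs $(u_i),\theta$ and all entries of $\jmath\mathbf d$ other than $\varphi=0$. There are fewer than $N_k$ inputs, so Lemma 2.2 applies.

If $r=n$ and $k\ge n+2$, choose an analytic $v(t)\ne0$ with $\sum v_i=0$ and $Fv=0$. Move $\theta$ along $v$ until a weight vanishes. Since $\Gamma$ is invertible, $\nu$ can be adjusted to preserve $\dot p$. On a subinterval this gives an arc with an unused minimizer, contrary to Step 2.

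We may thus assume that $k-1+\sum d_i\ge r$, and that $n>r$ whenever $k\ge r+2$.

*Step 4: conditions (G2)–(G4).* The entries $F_i,\xi_i,f_u,\Gamma,\nu$ are free on $Y$. The form in (G2) is positive definite exactly when

$$\Gamma\,\big(F_2-F_1,\dots,F_k-F_1,\ f_u|_{TW_1},\dots,f_u|_{TW_k}\big)$$

has rank $r$. By Step 3 this fails only on a nowhere dense set. Any $k-1$ columns of $\psi$ can be prescribed freely. Hence, by (4.3), the remaining parts of (G2) and (G3) also fail only on nowhere dense sets.

If $k\ge r+3$, the space $\{v:\sum v_i=0,\ \Gamma Fv=0\}\subset\ker\psi$ has dimension at least two. Since $n>r$, a generic $F$ does not vanish on it. Then (4.1) is nonzero on this space for generic $\xi$. So $(\ast)$ gives (G2)–(G4). It also shows that the $F_i$ are affinely independent in the two cases of (G5).

*Step 5: condition (G5).* The number $E=(X^+-X^-)\chi$ depends smoothly on $p,(u_i)$ and the full two-jets of the data. For a function $A(t,\zeta)$ along a curve $\zeta(t)$,

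$$A_t=\tfrac d{dt}A-A_\zeta\dot\zeta,\qquad A_{t\zeta}=\tfrac d{dt}A_\zeta-A_{\zeta\zeta}\dot\zeta,\qquad A_{tt}=\tfrac d{dt}A_t-A_{t\zeta}\dot\zeta.$$

These formulas recover the full two-jets from the symbol without differentiating its second-order entries.

Take local coordinates $(w,c)$ on $Y$ such that increasing $c$ by $s$ adds $s\,\mathrm{Id}$ to every $\mathcal H_{xx}(u_i)$ and changes nothing else. Then $E$ is a smooth function of $(p,w,\dot w,\ddot w,c)$. This change of $c$ is produced by adding $\frac s2|x-x(t)|^2$ to $L$. The addition leaves $X^\pm$ unchanged on the arc and adds $s(x-x(t))\cdot F(w^--w^+)$ to $\chi$. Consequently

$$\partial_cE=-|F(w^+-w^-)|^2\ne0.$$

If $E=0$ along the arc, then $c$ is locally one of countably many smooth functions of $(p,w,\dot w,\ddot w)$. Lemma 2.2 excludes this, with state $(x,p,w,\dot w)$ and input $\ddot w\in\mathbb R^{N_k-1}$.

(iii) Adjoin the state $p'$ and the $r$ inputs $\nu'$. The common atoms satisfy $(p'-p)(F_i-F_1)=0$. For $p'\ne p$ these are $k-1$ independent linear conditions on the free entries $F_i$, and they can be solved smoothly in charts. There remain $N_k+r-(k-1)<N_k$ inputs, so Lemma 2.2 applies.

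In every application, $k$ and the dimension of the state are bounded in terms of $n,m,q$. This determines $D_0$. $\square$

For the rest of Section 4, fix $P$ as in Proposition 4.1.

### 4.2. Passage to measurable extremals

Fix a normal extremal and $R>\|x\|_\infty$. Apply Lemma 2.1 to the degenerate regimes on

$$\Omega=\{(t,x,p):0<t<1,\ |x|<R,\ \Phi(t,x)\le0\}.$$

We get a finite partition of $\Omega$ into cells $M$ such that every *tangent regime*, meaning one with velocity in $T_zM$, is nondegenerate. Refine it so that $I(z)$ and $\min\{\#\mathcal U(z),3n+2\}$ are constant on each cell.

Each point has at most one tangent regime. Indeed, two of them have the same atoms by (G1). On the line through them, either some weight first reaches zero, or the weights are constant and some $\nu_j$ reaches zero. Either case gives a degenerate tangent regime.

**Lemma 4.2.** *(i) For all but countably many $t$, there is a tangent regime at $z(t)$.*

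*(ii) Let $(x,\sigma,p',\mu')$ be a normal extremal with the same process. Then $p'(t)=p(t)$ at all but countably many times with $k(t)\ge r(t)+2$.*

*Proof.* (i) Fix a cell $M$ with active set $I$. By Proposition 4.1(i), we may discard its points where $\Gamma$ has rank less than $r$. Let $Q(t,x)$ be the orthogonal projection onto $\ker\Gamma(t,x)$, and put

$$\pi(t,x,p)=(t,x,pQ(t,x)).$$

By (D4), split what remains of $M$ into cells $M_1$, each mapped submersively by $\pi$ into a cell $M_2$. Discarding countably many times, consider a continuity point $t_0$ of $z$ that is a nonisolated point of $z^{-1}(M_1)$.

Near $t_0$, only constraints in $I$ can be active. Since $\Gamma Q=0$, (3.1) shows that $\pi\circ z$ is Lipschitz there, with derivative $\pi'(z(t))X(t)$, where

$$X(t)=\big(1,f(t,x(t),\sigma_t),-\mathcal H_x(z(t),\sigma_t)\big).$$

Take $t_s\to t_0$, $t_s\ne t_0$, with $z(t_s)\in M_1$. Along a subsequence, the averages of $\sigma_t$ between $t_0$ and $t_s$ converge weakly to a probability measure on $\mathcal U(z(t_0))$. By Carathéodory's theorem, the averages of $X$ converge to the velocity $X_0$ of a regime with $\nu=0$. Moreover, $\pi'X_0$ is tangent to $M_2$.

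Choose $V$ tangent to $M_1$ with $\pi'V=\pi'X_0$. Then $V-X_0\in\ker\pi'$, so $V=X_0+Z_\nu$ for some $\nu\in\mathbb R^I$. This is the velocity of a tangent regime.

(ii) Let $M$ be a cell on which $k\ge r+2$, and put $\widetilde\Omega=\{(z,p'):z\in M,\ p'\ne p\}$. An arc of joint regimes in $\widetilde\Omega$ projects to tangent regimes of $M$. By (G1), these use all $k$ minimizers. Proposition 4.1(iii) excludes such arcs. Lemma 2.1 therefore partitions $\widetilde\Omega$ into cells with no tangent joint regime.

Repeat the proof of (i) on these cells, with $\pi=(t,x,pQ,p'Q)$ and Carathéodory's theorem in $\mathbb R^{3n}$. It shows that $(z(t),p'(t))$ visits each of them only countably often. $\square$

### 4.3. Regularity of the measures

**Lemma 4.3.** *Suppose that $z$ is continuous at $t_0$ and that $z_0=z(t_0)$ has a nondegenerate regime, with weights $\bar\theta$. Then $\mu$ has a bounded density near $t_0$.*

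*Proof.* We work in a small ball about $z_0$, with uniform constants. For a.e. $t$ near $t_0$,

$$\sigma_t=\sum_i\theta_i(t)\delta_{u_i(z(t))},\qquad \dot\varphi=\psi\theta.$$

Suppose that at a point of the ball a probability vector $\theta$, carried by $A\subset\{1,\dots,k\}$, satisfies $(\psi\theta)_j=0$ for all $j$ in a nonempty set $I'\subset I$. The $I'\times A$ block of $\psi$ is then not injective. By (G3), one of two alternatives holds.

**(A)** $\#I'<\#A$. The block is onto, and hence

$$|\beta|\le C\max_{i\in A}|\beta\cdot\psi_i|\le C\max_{i,l\in A}|\beta\cdot(\psi_i-\psi_l)|\qquad(\beta\in\mathbb R^{I'}).$$

**(B)** $\#A=k\le\#I'$. At $z_0$ the block has kernel $\mathbb R\bar\theta$. It is therefore uniformly injective on vectors of sum zero, and $\theta$ is close to $\bar\theta$.

*There are no atoms.* Suppose that $\beta=\mu(\{\tau\})\ne0$. Let $\theta^-$ and $\theta^+$ be limit points of the averages of $\theta$ over shrinking intervals to the left and right of $\tau$. On $I'=\operatorname{supp}\beta$ we have

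$$\psi(z(\tau-))\theta^-\ge0,\qquad \psi(z(\tau+))\theta^+\le0.$$

For $0\le s\le1$ put

$$\lambda_i(s)=h_i(z(\tau-)+sZ_\beta)-s\,\beta\cdot\partial_t\varphi,\qquad \lambda=\min_i\lambda_i.$$

Then $\lambda_i'=-\beta\cdot\psi_i$ and $\lambda_i''=-\beta^TG_i\beta\le0$. The vector $\theta^-$ is carried by the indices that are minimal at $s=0$. By concavity,

$$\lambda(s)\le\sum_i\theta_i^-\lambda_i(s)\le\lambda(0)-s\,\beta\cdot\psi(z(\tau-))\theta^-\le\lambda(0).$$

Using $\theta^+$ gives likewise $\lambda(s)\le\lambda(1)$. Thus the concave function $\lambda$ is constant, and equality holds throughout.

It follows that $\psi\theta^-=0$ on $I'$, and that $\lambda_i$ is constant for $i\in A=\operatorname{supp}\theta^-$. So $\beta\cdot\psi_i=0$ and $\beta^TG_i\beta=0$ for $i\in A$. This contradicts (A), or (G2) in case (B).

*The density is bounded.* Now $z$ is continuous near $t_0$. Sort the times into finitely many classes, according to the set $A$ of minimal indices and the active set $I'$. At a nonisolated point of a class, averaging along secants gives a probability vector on $A$ annihilated by the rows $I'$ of $\psi$. All but countably many times $t$ are such points and are limits of other such points $t'$ of the same class. Let $\theta,\theta'$ be the corresponding vectors.

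Put $\varepsilon=|t'-t|$ and let $\beta$ be the signed increment of $\mu$ from $t$ to $t'$. For $t'$ close to $t$,

$$\beta\in\mathbb R^{I'},\qquad z(t')-z(t)=Z_\beta+O(\varepsilon).$$

If $I'=\emptyset$, then $\beta=0$. Otherwise, since the $h_i$ with $i\in A$ coincide at both times,

$$\beta\cdot(\psi_i-\psi_l)=O(\varepsilon+|\beta|^2),\qquad i,l\in A. \tag{4.4}$$

As $\beta\to0$, this gives $|\beta|\le C\varepsilon$ in case (A). In case (B) we have $|\theta'-\theta|\le C(\varepsilon+|\beta|)$. Expanding $\beta\cdot[\psi(z(t'))\theta'-\psi(z(t))\theta]=0$ by (4.2) and (4.4) yields

$$\sum_i\theta_i'\,\beta^TG_i\beta\le C(\varepsilon^2+\varepsilon|\beta|+|\beta|^3).$$

The $\theta_i'$ are bounded away from zero. So (4.4) and (G2) again give $|\beta|\le C\varepsilon$.

The continuous distribution function of $\sum_j\mu_j$ thus has lower derivative at most $C$ outside a countable set. Its singular part is carried by the set where its derivative is $+\infty$, and therefore vanishes. Its density is at most $C$. $\square$

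*Proof of Theorem 3.1(a), (b).* Lemmas 4.2 and 4.3 give the first assertions of (a). Write $d\mu=\nu\,dt$ outside the countable closed exceptional set. At a.e. $t$, the derivative $\dot z(t)$ exists and is tangent to the cell containing $z(t)$. Hence

$$(\sigma_t,\nu(t))\ \text{ is the tangent regime at }z(t)\text{ for a.e. }t. \tag{4.5}$$

Now (G2) completes (a).

The tangent regime, where it exists, is a definable function of $z$, once its atoms are ordered lexicographically. Split $\Omega$ into cells on each of which this function is analytic or undefined. Every interval contains a subinterval on which $z$ is Lipschitz. There the preimages of the cells form a finite cover by locally closed sets, so one of them contains an interval. On that interval, (4.5) is an analytic differential equation for $z$, and all times are regular. This proves (b). $\square$

### 4.4. At most two minimizers

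We use the following setting until the end of Section 4. Let $T$ be an uncountable set of times with $z(t)$ in a single cell $M$. Remove countably many of them, so that each remaining time has a tangent regime and a neighborhood on which $z$ is Lipschitz. Choose a two-sided condensation point $t_0\in T$; all but countably many points of $T$ qualify. Put $z_0=z(t_0)$ and let $(\bar\theta,\bar\nu)$ describe its tangent regime.

As $t\to t_0$ in $T$, every limit of the averages of $(\theta,\nu)$ between $t_0$ and $t$ gives a tangent regime. So these averages converge to $(\bar\theta,\bar\nu)$. In particular, $\bar\nu_j>0$ for all $j\in I$.

Put $\eta_i=h_i-\min_lh_l\ge0$. Then $\theta_i\eta_i=0$ and $\nu_j\varphi_j=0$ a.e. A Lipschitz function has derivative zero a.e. on its zero set, so also $\theta\cdot\dot\eta=0$ and $\nu\cdot\dot\varphi=0$. By (4.2),

$$\dot\eta=S\theta-\psi^T\nu,\qquad \dot\varphi=\psi\theta. \tag{4.6}$$

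Both $\eta$ and $\varphi$ vanish on $T$ near $t_0$. Choose $a<t_0<b$ in $T$, with $b-a$ as small as needed.

**Lemma 4.4.** *If $k=1$, or if $k=2$ and $r\ge1$, then $t_0$ is regular.*

*Proof.* For $k=1$, put $\Pi=\mathrm{Id}$, $\nu^0=0$ and $v=\psi_1$.

Let $k=2$. On a component of $\{\eta_1>0\}$ in $[a,b]$ we have $\theta=e_2$. By (G3), each $\varphi_j$ is strictly monotone there, so $\nu=0$. Then $\dot\eta_1=S_{12}$ has a strict constant sign, although $\eta_1$ vanishes at both ends. Hence $\eta_1\equiv0$, and likewise $\eta_2\equiv0$.

With $e=\psi_1-\psi_2\ne0$, (4.6) now gives $\nu\cdot e=S_{12}$. Choose an analytic $(r-1)\times r$ matrix $\Pi(z)$ with kernel $\mathbb Re$, and put

$$\nu^0=\frac{S_{12}\,e}{|e|^2},\qquad v=\Pi\psi_2-\frac{e\cdot\varphi}{|e|^2}\,(X_1-X_2)(\Pi\psi_2).$$

Since $(X_1-X_2)\varphi=e$, we have $(X_1-X_2)v=O(|\varphi|)$.

In both cases we can write $\nu=\nu^0+\Pi^T\lambda$, and

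$$\tfrac d{dt}(\Pi\varphi)=v+O(|\varphi|),\qquad \dot v=c+G\lambda+O(|\varphi|). \tag{4.7}$$

Here $c=(X_k+Z_{\nu^0})v$ and $G\lambda=Z_{\Pi^T\lambda}v$ define analytic functions $c,G$ of $z$. Terms involving empty matrices are read as zero.

For $k=2$, use $\psi_2(z_0)=-\bar\theta_1e$ and differentiate $\Pi e=0$. In both cases (4.2) then gives

$$G(z_0)=\Pi\Big(\sum_i\bar\theta_iG_i\Big)\Pi^T,$$

which is positive definite by (G2).

Put $\nu^*=\nu^0-\Pi^TG^{-1}c$. By (G1), $v=0$ on $T\cap[a,b]$. Averaging (4.7) along secants therefore gives $\nu^*(z_0)=\bar\nu>0$. Since $\varphi\le0$ and $\varphi\cdot\nu=0$, there is $c_0>0$ such that

$$(\Pi\varphi)^TG^{-1}\dot v=\varphi\cdot(\nu-\nu^*)+O(|\varphi|^2)\ge c_0|\varphi|.$$

Integrating by parts and using (4.7),

$$c_0\int_a^b|\varphi|\le-\int_a^bv^TG^{-1}v+C\int_a^b|\varphi||v|\le C'(b-a)\int_a^b|\varphi|.$$

Hence $\varphi\equiv0$ if $b-a$ is small. Then $v\equiv0$ and $\nu=\nu^*(z)$. For $k=2$, also $\theta_1=-e\cdot\psi_2/|e|^2$. The extremal thus solves an analytic differential equation on $(a,b)$. $\square$

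**Lemma 4.5.** *If $(k,r)=(2,0)$, or if $(k,r)=(3,1)$ and $\varphi\equiv0$ on $[a,b]$, then $t_0$ is regular.*

*Proof.* We have $\theta=s_+w^++s_-w^-$ with $s_\pm\ge0$ and $s_++s_-=1$. In the second case $\theta_1>0$, so $\eta_1\equiv0$ and $\nu=(S\theta)_1/\psi_1$. In both cases $\dot z=s_+X^++s_-X^-$.

Let $(\eta_+,\eta_-)$ be $(\eta_1,\eta_2)$ in the first case and $(\eta_2,\eta_3)$ in the second. Multiply the first equation of (4.6) by $(w^\pm)^T$. With positive Lipschitz functions $a_\pm$ and with $c_\pm=X^\pm\chi$, we get

$$s_\pm\eta_\pm=0,\qquad \dot\eta_+=a_+s_-\chi,\qquad \dot\eta_-=-a_-s_+\chi,\qquad \dot\chi=s_+c_++s_-c_-.$$

By (G1), $\chi=0$ on $T\cap[a,b]$. Averaging gives $\bar s_+c_++\bar s_-c_-=0$ at $t_0$, with $\bar s_\pm>0$. So (G5) implies $c_+c_-<0$ near $t_0$.

Suppose that $c_->0>c_+$. On a component of $\{\eta_+>0\}$, $\chi$ is increasing and $\dot\eta_+=a_+\chi$. This is incompatible with $\eta_+$ vanishing at both ends. The same argument applies to $\eta_-$. Thus $\eta_\pm\equiv0$, and then $\chi\equiv0$.

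Suppose that $c_-<0<c_+$. The nonnegative function

$$E=\tfrac12\chi^2-\frac{c_-}{a_+}\eta_++\frac{c_+}{a_-}\eta_-$$

satisfies $|\dot E|\le C(\eta_++\eta_-)\le C'E$ and $E(t_0)=0$. Again $\chi\equiv0$.

In either case $s_+=c_-/(c_--c_+)$ is an analytic function of $z$, and $t_0$ is regular. $\square$

*Proof of Theorem 3.1(c), (d).* If the set in (c) were uncountable, we could choose $T$ inside it. Lemmas 4.4 and 4.5 would make $t_0$ regular, a contradiction. For an ordinary control, (4.5) and (G1) give $k(t)=1$ a.e., so (d) follows from (c). $\square$

### 4.5. A second-order necessary condition

**Lemma 4.6.** *In the setting of Section 4.4, let $(x,\sigma)$ be a calm strong local minimizer and let $k\ge r+2$. Then at $z_0$*

$$w^TSw'\ge0\qquad\text{for all }w,w'\in\mathbb R_+^k\text{ with }\psi w=0,\ \psi w'\le0. \tag{4.8}$$

*Proof.* Freeze $S,\psi,F,\xi$ at $z_0$. For paths in $\mathbb R^k$ put $B(\gamma,\gamma')=\int\dot\gamma^TS\gamma'\,dt$. Let $\gamma$ be a path on $[0,1]$ from $0$ to $\bar\theta$, such that $\dot\gamma$ is a probability vector a.e. and $\psi\gamma\le0$. We first prove that $B(\gamma,\gamma)\ge0$.

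*Step 1: a second-order variation.* Let $\varepsilon\downarrow0$ with $t_0+\varepsilon\in T$. On $[t_0,t_0+\varepsilon]$ put $\Theta(t)=\int_{t_0}^t\theta$ and $\mathsf m(t)=\int_{t_0}^t\nu$. By (4.6),

$$\eta=S\Theta-\psi^T\mathsf m+O(\varepsilon^2),\qquad \varphi=\psi\Theta+O(\varepsilon^2). \tag{4.9}$$

Write $\Theta(t_0+\varepsilon)=\varepsilon\theta_\varepsilon$. Then $\theta_\varepsilon\to\bar\theta$ and $\psi\theta_\varepsilon=O(\varepsilon)$. Moreover $\int\theta\cdot\eta=0$ and $\int\mathsf m\cdot\dot\varphi=-\int\nu\cdot\varphi=0$. With (4.9), this gives

$$B(\Theta,\Theta)=O(\varepsilon^3). \tag{4.10}$$

Define $\Theta'(t)=\frac\varepsilon2\gamma(2(t-t_0)/\varepsilon)$ on the first half of the interval. On the second half continue it with derivative $2\theta_\varepsilon-\bar\theta$, which is a probability vector for small $\varepsilon$. Then $\rho=\Theta'-\Theta$ vanishes at both ends, and $\psi\Theta'\le C\varepsilon^2$.

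Let $\sigma'_t=\sum\dot\Theta_i'\,\delta_{u_i(z(t))}$ on this interval and $\sigma'_t=\sigma_t$ elsewhere. Let $x'$ be its trajectory. A hat indicates that the running cost is adjoined as a zeroth coordinate, so $\hat f=(L,f)$ and $\hat p=(1,p)$. The functions $u_i(z(t))$ are Lipschitz. Hence on the interval

$$\hat x'-\hat x=\hat F\rho+O(\varepsilon^2),\qquad \Phi_j(t,x'(t))\le C\varepsilon^2\quad(j\in I). \tag{4.11}$$

In particular, $\Delta_\varepsilon=(\hat x'-\hat x)(t_0+\varepsilon)$ is $O(\varepsilon^2)$. Pass to a subsequence with $\Delta_\varepsilon/\varepsilon^2\to\Delta$.

The adjoint equation gives

$$\tfrac d{dt}\big[\hat p(\hat x'-\hat x)\big]=\dot\rho\cdot\eta+(\xi\dot\rho)(F\rho)-\nu\cdot\psi\rho+O(\varepsilon^2).$$

Integrate, using (4.1), (4.9) and the vanishing of $\rho$ at both ends. Up to $O(\varepsilon^3)$, the result is

$$B(\rho,\Theta)+\tfrac12B(\rho,\rho)=\tfrac12B(\Theta',\Theta')-\tfrac12B(\Theta,\Theta).$$

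By (4.10),

$$\hat p(t_0)\Delta=\tfrac18B(\gamma,\gamma). \tag{4.12}$$

Let $\hat y_*$ vanish before $t_0$ and solve $\dot{\hat y}_*=\hat f_x(t,x,\sigma_t)y_*$ afterwards, with $\hat y_*(t_0)=\Delta$. Outside the interval, $\hat x'=\hat x+\varepsilon^2\hat y_*+o(\varepsilon^2)$ uniformly.

*Step 2: separation.* Let $\mathcal K$ be the convex cone of solutions of

$$\dot{\hat y}=\hat f_x(t,x,\sigma_t)y+c\,[\hat f(t,x,\tilde\sigma_t)-\hat f(t,x,\sigma_t)],\qquad \hat y(0)=0,$$

where $c\ge0$ and $\tilde\sigma$ is a relaxed control. The control $(1-c\varepsilon^2)\sigma'+c\varepsilon^2\tilde\sigma$ has trajectory $\hat x'+\varepsilon^2\hat y+o(\varepsilon^2)$, uniformly on $[0,1]$.

Let $\Lambda$ be the set of nonnegative pairs $(\alpha,\mu')$ of total mass at most $K$, carried by the active final-point constraints and the contact sets. It is convex and weakly* compact. Put

$$\ell_0(\hat y)=y^0(1)+\Big(g_0'+\sum_i\alpha_ig_i'\Big)(x(1))\,y(1),\qquad \ell(\hat y)=\ell_0(\hat y)+\sum_j\int\partial_x\Phi_j\,y\,d\mu_j'.$$

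Choose continuous functions $\zeta_j\ge\partial_x\Phi_j\,y_*$ with $\zeta_j(t_0)\ge C$, where $C$ is the constant in (4.11). Insert the combined variation in (3.2), divide by $\varepsilon^2$, and pass to the limit. For every $\hat y\in\mathcal K$,

$$\max_\Lambda\Big[\ell(\hat y)+\ell_0(\hat y_*)+\sum_j\int\zeta_j\,d\mu_j'\Big]\ge0.$$

By the minimax theorem, some $(\alpha,\mu')\in\Lambda$ satisfies

$$\ell\ge0\ \text{ on }\mathcal K,\qquad \ell_0(\hat y_*)+\sum_j\int\zeta_j\,d\mu_j'\ge0. \tag{4.13}$$

Let the $\zeta_j$ decrease to $\partial_x\Phi_j\,y_*$ on $[0,1]\setminus\{t_0\}$. The sets of pairs satisfying (4.13) are nested, nonempty and compact. Take a pair in their intersection.

Let $p'$ solve the adjoint equation with measure $\mu'$ and $p'(1)=(g_0'+\sum\alpha_ig_i')(x(1))$. Integration by parts turns the first condition in (4.13) into the minimum condition in (3.1). So $(x,\sigma,p',\mu')$ is a normal extremal.

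By Lemma 4.2(ii), $p'=p$ on $T$ outside a countable set. Since $t_0$ is a two-sided condensation point, $p'(t_0\pm)=p(t_0)$. Since $\Gamma$ has full rank, $\mu'(\{t_0\})=0$. Passing to the limit in (4.13) now gives

$$0\le\ell(\hat y_*)=\hat p'(t_0)\Delta=\hat p(t_0)\Delta.$$

By (4.12), $B(\gamma,\gamma)\ge0$.

*Step 3: choice of the path.* Let $w,w'$ be as in (4.8), and take $N>0$ with $N\bar\theta\ge w,w'$. For $\delta>0$ consider the polygon with successive increments

$$\delta w',\qquad w,\qquad \delta(N\bar\theta-w'),\qquad N\bar\theta-w.$$

After scaling and reparametrization it is a path of the above kind. By (G1), $w^TS\bar\theta=\bar\nu\cdot\psi w=0$. The value of $B$ on the polygon is therefore $2\delta\,w^TSw'+O(\delta^2)$. Letting $\delta\downarrow0$ proves (4.8). $\square$

### 4.6. End of the proof of Theorem 3.2

By Theorem 3.1(c), it remains to exclude an uncountable $T\subset\Sigma$ with $r\le1$ and $k\ge3$. Use the setting of Section 4.4. Then Lemma 4.6 applies.

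Since $\bar\theta>0$, the nonnegative vectors in $\ker\psi$ span $\ker\psi$. By (4.8) and skew-symmetry, $S$ vanishes on $\ker\psi$. So (G4) forces $(k,r)=(3,1)$.

Suppose that $\psi_i<0<\psi_l$. In (4.8), take $w'=e_i$ and let $w$ be the probability vector in $\ker\psi$ carried by $\{i,l\}$. Together with (G3), this gives near $z_0$

$$S_{il}<0\qquad\text{whenever }\psi_i<0<\psi_l. \tag{4.14}$$

Recall that $\psi_1$ has the sign opposite to $\psi_2$ and $\psi_3$. Thus $S_{12}$ and $S_{13}$ both have the sign of $\psi_1$.

Let $(a',b')$ be a component of $\{\varphi<0\}$ in $[a,b]$. There $\nu=0$ and

$$\dot\eta_1=S_{12}\theta_2+S_{13}\theta_3.$$

Suppose that $\eta_1(t_1)>0$ at some $t_1\in(a',b')$.

- If $\psi_1>0$, then $\eta_1$ is nondecreasing. So $\theta_1=0$ and $\dot\varphi<0$ on $(t_1,b')$, which contradicts $\varphi(b')=0$.
- If $\psi_1<0$, then $\eta_1$ is nonincreasing. So $\theta_1=0$ and $\dot\varphi>0$ on $(a',t_1)$, which contradicts $\varphi(a')=0$.

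Hence $\eta_1\equiv0$ on $(a',b')$, which forces $\theta=e_1$. But then $\varphi$ is strictly monotone, although it vanishes at both ends. No such component exists.

Thus $\varphi\equiv0$ on $[a,b]$, and Lemma 4.5 shows that $t_0$ is regular. This contradicts $t_0\in\Sigma$. $\square$

## 5. Some special cases

### 5.1. Systems affine in a scalar control

Let $f=f_0+uf_1$ and $L=L_0+uL_1$ with $u\in[-1,1]$, the coefficients being analytic in $(t,x)$. This is the relaxed problem for $U=\{-1,1\}$.

**Corollary 5.1.** *Perturb $f_0,L_0,\Phi$ by polynomials in $(t,x)$ of degree at most $D$, and $f_1,L_1$ by polynomials of degree at most $D-1$, where $D\ge D_0(n,1,q)$. For almost every perturbation, every normal extremal has a countable singular set, whatever the number $q$ of state constraints.*

*Proof.* Restriction to $u=\pm1$ maps $\mathcal P_D$ linearly onto this space of perturbations, and the extremals depend only on the restriction. Since $k(t)\le2$, Theorem 3.1(c) applies. $\square$

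### 5.2. Extremals with a unique minimizing control

For the generic data of Theorem 3.1 and any $q$, the set $\Sigma$ of a normal extremal is countable whenever $\mathcal H(z(t),\cdot)$ has a unique minimizer at each time. This includes the case where $U$ is convex and $\mathcal H(z(t),\cdot)$ is strictly convex on $U$. No independence condition on the control and state constraints has to be checked.

**Remark 5.1.** For $r\ge2$ and $k\ge3$, the argument of Section 4.6 does not exclude short excursions that leave a corner and return to it. We do not know whether a minimizer of a generic problem can have uncountably many singular times there. Parts (a), (b) and (d) of Theorem 3.1 still apply.

## 6. Appendix

### 6.1. Proof of Lemma 2.2

Put $N=a+1$. The vector

$$b=(t_0,y(t_0),w(t_0),\dots,w^{(N)}(t_0))$$

ranges over an open set of dimension $1+a+(N+1)e$. Through the differential equation it determines the $N$-jet of $(y,w)$ at $t_0$. Differentiating the second equation of (2.1) up to order $N$ gives an equation $\mathcal E(b,P)=0$ in $\mathbb R^{(N+1)N_k}$. The map $\mathcal E$ is smooth, and it is affine in $P$.

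Its linear part in $P$ is onto. To see this, let $\zeta_i(t)$ be a polynomial curve with the $N$-jet of $(\mathsf x,\mathsf u_i)$. For arbitrary polynomials $c_{i\alpha}$, the function

$$\sum_{|\alpha|\le2}c_{i\alpha}(t)\,\big((x,u)-\zeta_i(t)\big)^\alpha/\alpha!$$

has $(x,u)$-derivatives $c_{i\alpha}(t)$ along $\zeta_i$. Only its $(N+2)$-jet at $(t_0,\zeta_i(t_0))$ enters $\mathcal E$. By Hermite interpolation, such jets at $k$ distinct points are attained by one polynomial of degree at most $k(N+3)\le D$. The same argument applies to $\Phi$.

Therefore $\mathcal E^{-1}(0)$ is a manifold of dimension

$$\dim\mathcal P_D+1+a+(N+1)(e-N_k)\le\dim\mathcal P_D-1.$$

Its projection to $\mathcal P_D$ has measure zero. $\square$

### 6.2. Proof of Corollary 3.3

We use the classical fact that monotonicity of a value function gives calmness at almost every level. Consider either the ordinary or the relaxed problem. Let $\mathcal O$ run over a countable base of balls in $C([0,1],\mathbb R^n)$. Let $v_{\mathcal O}(P,c;s)$ be the infimum of $J$ over processes with $x\in\mathcal O$, when the right-hand sides of all inequality constraints are replaced by $s$.

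For each $s$, the strict sublevel sets of $v_{\mathcal O}$ in $(P,c)$ are projections of Borel sets, and hence Lebesgue measurable. The function is nonincreasing in $s$, and a change of $s$ amounts to a translation of $(P,c)$ in a fixed direction. By Lebesgue's differentiation theorem and Fubini's theorem, almost every $(P,c)$ has the following property. For each $\mathcal O$ with $v_{\mathcal O}(P,c;0)<\infty$, there is $K$ such that

$$v_{\mathcal O}(P,c;s)\ge v_{\mathcal O}(P,c;0)-Ks\qquad\text{for small }s\ge0.$$

A strong local minimizer attains $v_{\mathcal O}(P,c;0)$ for some $\mathcal O$ containing its trajectory. Taking $s=\operatorname{viol}(x)$ gives (3.2) for nearby competitors.

In the ordinary case, (3.2) extends to relaxed competitors by the relaxation theorem [20]: every relaxed trajectory, together with its running cost, is a uniform limit of ordinary ones. $\square$
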